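\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\stoc}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\gen}[1]{\langle #1 \rangle}
\newcommand{\done}{\hspace*{\fill}~\QED}
\DeclareMathOperator{\coe}{coe}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE \bf
On the Existence and the Rate of a Common Contracting Seminorm for a Set of Stochastic Matrices
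}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Call a set of $n\times n$ stochastic matrices jointly contractive if some submultiplicative consensus seminorm is less than one at each of its members. Ofir and Morse proved that for $n>2$ the matrices with positive diagonals and rooted graphs do not form such a set. They also settled the case of dense convergent sets, and asked for a criterion which does not need density. This paper shows that an arbitrary set is jointly contractive if and only if $SY$ has a positive spectral gap for every member $S$ and every $Y$ in the closed monoid generated by the set. The criterion comes with a rate. If $\gamma(S)$ is the least of these gaps, then a single seminorm is at most $1-c\gamma(S)^p$ at every member $S$, where $c>0$ and $p$ depend only on $n$, and the best such exponent is of order $\log n$. For sets specified by a list of graphs with self-arcs at all vertices, the criterion becomes a polynomial-time test, while for finite unions of points and half-open segments it is undecidable. The seminorms in which products of one fixed length from all compact convergent sets are contractions are also characterized.
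\end{abstract}

\section{INTRODUCTION}

The speed of a linear consensus algorithm is the speed at which a product $S_t\cdots S_1$ of stochastic matrices approaches a matrix of rank one. Write $\stoc$ for the set of $n\times n$ stochastic matrices, where $n\ge2$ throughout. A set $\cC\subset\stoc$ is \emph{convergent} if such a limit exists whenever the factors are drawn from a compact subset of $\cC$, and a matrix $S$ is convergent if $\{S\}$ is. Standard examples are the scrambling matrices\footnote{A stochastic matrix is \emph{scrambling} if any two of its rows are both positive in some column.}~\cite{Hajnal}, the set $\mathcal R$ of matrices with positive diagonals and rooted graphs\footnote{A graph is \emph{rooted} if all of its vertices can be reached from some one vertex.}~\cite{Cao}, the Sarymsakov class $\mathcal K\supset\mathcal R$~\cite{Xia}, and a recent enlargement of $\mathcal K$~\cite{Hsu}.

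A rate can be read off one factor at a time if there is a submultiplicative consensus seminorm $|\cdot|$ with $|S|<1$ for all $S\in\cC$. We then call $\cC$ \emph{jointly contractive}. The scrambling matrices have this property, as do the doubly stochastic members of $\mathcal R$~\cite{Liu}. In the negative direction, common quadratic Lyapunov functions need not exist~\cite{OT}, and no set properly containing the scrambling matrices is jointly contractive~\cite{OLMA}. The closest work is that of Ofir and Morse~\cite{OM}, whose main theorem says that $\mathcal R$ and $\mathcal K$ are not jointly contractive when $n>2$. They deduce it by showing that a convergent set which is \emph{dense} in $\stoc$ is jointly contractive exactly when all of its members are scrambling. They leave open the problem of finding a criterion for general convergent sets.

Here this problem is solved, in quantitative form, for every subset of $\stoc$. Let $\gen\cC$ be the closure of the set of all finite products of matrices from $\cC$, including the empty product $I$. Let $g(S)$ be one minus the second largest eigenvalue modulus of $S$, with multiplicities counted, and put
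\begin{equation}
    \gamma_\cC(S)\dfb\min_{Y\in\gen\cC} g(SY).
\end{equation}

\begin{theorem}\label{thm:main}
    Let $p=4\lceil\log_2 n\rceil+1$. There is a constant $c>0$, depending only on $n$, such that the following hold for every $\cC\subset\stoc$.
    \begin{enumerate}
        \item Every submultiplicative consensus seminorm which is at most one on $\cC$ satisfies
        \[ |S|\ge 1-\gamma_\cC(S),\quad S\in\cC. \]
        \item Some submultiplicative consensus seminorm satisfies
        \[ |S|\le 1-c\,\gamma_\cC(S)^p,\quad S\in\cC. \]
    \end{enumerate}
    In particular, $\cC$ is jointly contractive if and only if $SY$ is convergent for all $S\in\cC$ and all $Y\in\gen\cC$.
\end{theorem}

The exponent is optimal up to an absolute constant factor, since it cannot be lowered below $\frac14\log_2 n$ (Proposition~\ref{prop:lower}). For a dense set, $1-\gamma_\cC$ is the coefficient of ergodicity, so the two results of~\cite{OM} just quoted are special cases. Theorem~\ref{thm:main} also strengthens the conclusion about $\mathcal R$ in two ways. For $n>2$, not even finitely many seminorms suffice to make each member of $\mathcal R$ a contraction in one of them (Corollary~\ref{cor:finite}). Moreover, the jointly contractive subsets of $\mathcal R$ which are specified by graphs can be described completely (Theorem~\ref{thm:graphs}).

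The main step in the proof is a bound on the number of factors needed for contraction in a semigroup whose members all have a given spectral gap. That eigenvalues of products govern their norms asymptotically is the Berger--Wang theorem~\cite{BW}. Elsner~\cite{Elsner} proved it by a pigeonhole argument, which Breuillard~\cite[Thm.~3]{Breuillard} made quantitative for general $d\times d$ matrices with exponent $d^2$. We also use the pigeonhole principle to find a product with a small gap. The logarithmic exponent comes from showing that, for stochastic matrices, each use of it halves an approximate rank.

A last, short section answers the other question raised in~\cite{OM}, which concerns products of a fixed length.

\section{Seminorms and spectral gaps}

This section collects the definitions and facts used later. Let $\mathcal M$ be the space of real $n\times n$ matrices with equal row sums. As in~\cite{OLMA,OM}, a \emph{consensus seminorm} is a seminorm on $\mathcal M$ which vanishes exactly at the matrices with identical rows. It is \emph{submultiplicative} if $|M_1M_2|\le|M_1||M_2|$ always holds. If $v$ is a seminorm on $\R^n$ whose kernel is the span of $\one$, then
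\[ |M|=\sup\{v(Mx):v(x)\le1\} \]
is a submultiplicative consensus seminorm, said to be \emph{induced} by $v$. The choice $\osc(x)\dfb\max_i x_i-\min_i x_i$ induces the coefficient of ergodicity~\cite[Prop.~4]{OLMA},
\[ \coe(M)=\tfrac12\max_{i,j}\sum_k|M_{ik}-M_{jk}|,\quad M\in\mathcal M. \]
On $\stoc$ it is at most one, and it is less than one exactly at the scrambling matrices.

Each $M\in\mathcal M$ acts on the quotient of $\R^n$ by the span of $\one$. Denote this map by $\bar M$ and its spectral radius by $\rho_2(M)$, so that $g=1-\rho_2$ on $\stoc$. The function $g$ is continuous, $g(XY)=g(YX)$, and $S$ is convergent if and only if $g(S)>0$. A submultiplicative consensus seminorm of $M$ is a submultiplicative norm of $\bar M$~\cite[Lemma~1]{OM}, so Gelfand's formula gives
\begin{equation}\label{eq:rho}
    \rho_2(M)\le|M|.
\end{equation}

The set $\gen\cC$ is compact and closed under multiplication. For $\cA\subset\stoc$, the set of products of $t$ members of $\cA$ is written $\cA^t$, with $\cA^0=\{I\}$. A prime denotes transposition, $e_i$ is the $i$th unit vector, and $\one_U$ is the indicator vector of $U\subset\mathbf n\dfb\{1,\dots,n\}$. The \emph{mass} of a probability vector on $U$ is the sum of its entries indexed by $U$.

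Two elementary estimates will be needed. Both are proved in the appendix, the first by means of an inequality of Seneta~\cite{Seneta}.

\begin{lemma}\label{lem:traps}
    Let $S\in\stoc$ and let $U,W\subset\mathbf n$ be disjoint and nonempty. Suppose that each row of $S$ indexed by $U$ has mass at most $\eta$ outside $U$, and that each row indexed by $W$ has mass at most $\eta$ outside $W$. Then $g(S)\le2(n-1)\eta$.
\end{lemma}

\begin{lemma}\label{lem:line}
    If two probability vectors lie within $\ell^1$ distance $\eta\le1/3$ of the same line through the origin, then they lie within $\ell^1$ distance $6\eta$ of each other.
\end{lemma}

\section{Contraction in arbitrary sets}

Theorem~\ref{thm:main} will be derived from the following result on semigroups.

\begin{theorem}\label{thm:mix}
    Let $0<\gamma\le1$. Suppose that $\cA\subset\stoc$ is closed under multiplication and that $g(A)\ge\gamma$ for all $A\in\cA$. Set
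    \begin{gather*}
        h=\lceil\log_2n\rceil,\qquad \theta=\frac{\gamma}{40n^3},\qquad m=(n+1)^n,\\
        L=\lceil n\theta^{-4}\ln(2/\theta)\rceil,\qquad N(\gamma)=(mL)^h.
    \end{gather*}
    Then $\coe(A)\le1/2$ for every $A\in\cA^{N(\gamma)}$.
\end{theorem}

\textit{Proof of Theorem~\ref{thm:main}:}
A submultiplicative seminorm which is at most one on $\cC$ is at most one on all nonempty products from $\cC$, and by continuity on their limits. Hence $|SY|\le|S|$ for every $Y\in\gen\cC$, the case $Y=I$ being trivial. Together with~\eqref{eq:rho}, this proves 1).

To prove 2), define for $j=1,2,\dots$ the possibly empty sets
\[ \cT_j=\{S\in\gen\cC:\gamma_\cC(S)\ge2^{-j}\}. \]
If $S\in\cT_j$ and $X,Y,Z\in\gen\cC$, then $g(XSZY)=g(SZYX)\ge2^{-j}$. Therefore
\begin{equation}\label{eq:ideal}
    X\cT_jZ\subset\cT_j,\quad X,Z\in\gen\cC.
\end{equation}
In particular $\cT_j$ is closed under multiplication, and $g\ge2^{-j}$ on $\cT_j$ because $I\in\gen\cC$. Put $N_j=N(2^{-j})$ and $\lambda_j=2^{-1/N_j}$. By Theorem~\ref{thm:mix},
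\[ \coe(A)\le2^{-\lfloor t/N_j\rfloor}\le2\lambda_j^t,\quad A\in\cT_j^t. \]
In the manner of Rota and Strang~\cite{RS}, let
\[ v_j(x)=\sup\{\lambda_j^{-t}\osc(Ax):t\ge0,\ A\in\cT_j^t\}. \]
This is a seminorm with $\osc\le v_j\le2\osc$. It satisfies
\begin{align}
    v_j(Yx)&\le v_j(x), && Y\in\gen\cC,\label{eq:nonexp}\\
    v_j(Sx)&\le\lambda_jv_j(x), && S\in\cT_j.\label{eq:contr}
\end{align}
For~\eqref{eq:nonexp}, use $\osc(Yx)\le\osc(x)$ when $t=0$, and use the inclusion $\cT_j^tY\subset\cT_j^t$, which follows from~\eqref{eq:ideal}, when $t\ge1$. For~\eqref{eq:contr}, use $\cT_j^tS\subset\cT_j^{t+1}$.

Now let $|\cdot|$ be induced by
\[ v=\sum_{j\ge1}\frac{v_j}{j(j+1)}. \]
The weights sum to one, so $\osc\le v\le2\osc$. By~\eqref{eq:nonexp}, $|S|\le1$ on $\cC$, which is the required bound when $\gamma_\cC(S)=0$. Otherwise let $j\ge1$ be the least index with $S\in\cT_j$, so that $\gamma_\cC(S)\le2^{1-j}$. Since $1-\lambda_j\ge1/(2N_j)$ and $v_j\ge v/2$, it follows from~\eqref{eq:nonexp} and~\eqref{eq:contr} that
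\[ v(x)-v(Sx)\ge\frac{(1-\lambda_j)v_j(x)}{j(j+1)}\ge\frac{v(x)}{4j(j+1)N_j}. \]
The number $N_j$ is at most $(j+1)^h2^{4hj}$ times a constant depending only on $n$. As $p=4h+1$, there is a $c>0$, depending only on $n$, such that $4j(j+1)N_j\le c^{-1}2^{p(j-1)}$ for all $j\ge1$. Thus
\[ |S|\le1-c\,2^{p(1-j)}\le1-c\,\gamma_\cC(S)^p. \]

By 1) and 2), $\cC$ is jointly contractive if and only if $\gamma_\cC>0$ on $\cC$. The minimum defining $\gamma_\cC$ is attained, so this is the stated criterion.
\done

\begin{remark}
    Since $\osc\le v\le2\osc$, every sequence in $\cC$ obeys
    \[ \coe(S_t\cdots S_1)\le2\prod_{i=1}^t\bigl(1-c\,\gamma_\cC(S_i)^p\bigr). \]
    The sequence need not stay in a compact subset of $\cC$.
\end{remark}

\begin{remark}
    Suppose $\gen\cC=\stoc$, as happens when $\cC$ is dense. Then $\gamma_\cC(S)=1-\coe(S)$. Indeed, $\rho_2(SY)\le\coe(S)$ for all $Y\in\stoc$. For equality, let rows $i\ne j$ attain $\coe(S)$, put $F=\{k:S_{ik}>S_{jk}\}$, and take the stochastic matrix
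    \[ Y=\one_F(e_i-e_j)'+\one e_j'. \]
    On the quotient, $SY$ has rank at most one and trace $(e_i-e_j)'S\one_F=\coe(S)$. This is a quantitative form of Hajnal's construction~\cite{Hajnal}, and it recovers~\cite[Thm.~3]{OM} from Theorem~\ref{thm:main}. A related extremal property of $\coe$, among coefficients generated by vector norms, is proved in~\cite{KR}.
\end{remark}

\begin{remark}
    When the criterion fails, there is not even a continuous $V:\R^n\to\R$ with $V(Sx)<V(x)$ for all $S\in\cC$ and all nonconstant $x$. By continuity, such a $V$ would be nonincreasing under every member of $\gen\cC$. Suppose $g(YS)=0$ with $S\in\cC$ and $Y\in\gen\cC$. Eigenvalues of modulus one of a stochastic matrix are semisimple roots of unity, so $(YS)^tx=x$ for some $t\ge1$ and some nonconstant $x$. This gives $V(x)\le V(Sx)<V(x)$.
\end{remark}

We turn to Theorem~\ref{thm:mix}. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote the singular values of a matrix, continued by zeros. For $2\le k\le n$ and a $k\times n$ matrix $X$, let $\vol(X)$ be the sum of the absolute values of its $k\times k$ minors. Suppose the rows of $X$ are probability vectors. Bounding each determinant by the corresponding permanent shows that $\vol(X)$ is at most the probability that independent samples from the $k$ rows are all distinct. Hence
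\begin{equation}\label{eq:collide}
    \vol(X)\le1-X_{aj}X_{bj},\quad a\ne b,\ j\in\mathbf n.
\end{equation}
For $S\in\stoc$, let $d_k(S)$ be the largest value of $\vol$ at a matrix made of $k$ rows of $S$. This is the infinity norm of the $k$th compound matrix of $S$, and $d_k(S)\le1$ by~\eqref{eq:collide}. By the Cauchy--Binet formula, $d_k$ is submultiplicative and $\vol(XS)\le\vol(X)$. The compound matrix has order at most $2^n$ and spectral norm $\sigma_1(S)\cdots\sigma_k(S)$, so
\begin{equation}\label{eq:sing}
    \sigma_k(S)^k\le2^nd_k(S).
\end{equation}

The next lemma is the halving step. Following several almost disjoint distributions through time is an idea familiar from the decomposition theory of nonhomogeneous Markov chains~\cite{Sonin}. The point here is a dimension count: if too many of them survive, then two are carried by blocks of approximate rank one, and this forces a small gap.

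\begin{lemma}\label{lem:halve}
    In the setting of Theorem~\ref{thm:mix}, let $2\le r\le n$ and $k=\lceil r/2\rceil+1$. Suppose $\cB\subset\cA$ and $\sigma_{r+1}(B)\le\theta$ for all $B\in\cB$. Then $d_k\le1-\theta^4$ on $\cB^m$.
\end{lemma}

\begin{proof}
Note that $2\le k\le r\le2k-2$. Assume that $d_k(B_1\cdots B_m)>1-\theta^4$ for some $B_1,\dots,B_m\in\cB$. Then there is a matrix $X_0$, made of $k$ rows of $I$, such that $X_t=X_0B_1\cdots B_t$ satisfies
\[ \vol(X_t)\ge\vol(X_m)>1-\theta^4,\quad 0\le t\le m. \]
Let $\mu_t^1,\dots,\mu_t^k$ be the rows of $X_t$. Partition $\mathbf n$ into sets $W_t^1,\dots,W_t^k$ by assigning each $j$ to an index $a$ which maximizes $\mu_t^a(j)$. By~\eqref{eq:collide},
\begin{equation}\label{eq:small}
    \mu_t^a(j)<\theta^2,\quad j\notin W_t^a.
\end{equation}
Put $U_t^a=\{j:\mu_t^a(j)\ge\theta\}$. The mass of $\mu_t^a$ outside $U_t^a$ is at most $n\theta\le1/2$, so $U_t^a$ is nonempty. Also $U_t^a\subset W_t^a$ by~\eqref{eq:small}, so $U_t^1,\dots,U_t^k$ are disjoint. There are at most $(k+1)^n\le m$ such lists of sets. Hence there are times $0\le s<t\le m$ with $U_s^a=U_t^a$ for all $a$. Call these sets $U^a$, and let
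\[ B=B_{s+1},\qquad Q=B_{s+1}\cdots B_t\in\cA. \]

If $i\in U^a$ and $j\notin W_{s+1}^a$, then
\[ \theta B_{ij}\le\mu_s^a(i)B_{ij}\le\mu_{s+1}^a(j)<\theta^2, \]
so $B_{ij}<\theta$. Let $D_a$ be the submatrix of $B$ with rows $U^a$ and columns $W_{s+1}^a$. After reordering rows and columns, the rows of $B$ indexed by $\bigcup_aU^a$ form a matrix $D+E$, where $D=\diag(D_1,\dots,D_k)$ and $\|E\|_2\le n\theta$. Deleting rows does not increase singular values, so Weyl's inequality gives
\[ \sigma_{r+1}(D)\le\sigma_{r+1}(B)+n\theta\le2n\theta. \]
Thus the blocks $D_a$ have, between them, at most $r$ singular values larger than $2n\theta$. Each block has at least one, because its row sums are at least $1-n\theta\ge1/2$ and so $\sigma_1(D_a)\ge1/(2\sqrt n)>2n\theta$. At most $r-k\le k-2$ blocks can have a second. Consequently
\begin{equation}\label{eq:thin}
    \sigma_2(D_a)\le2n\theta
\end{equation}
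for at least two indices $a$.

Fix such an index. By~\eqref{eq:thin}, the rows of $D_a$ lie within Euclidean distance $2n\theta$ of one line through the origin. The rows of $B$ indexed by $U^a$ therefore lie within $\ell^1$ distance
\[ 2n^{3/2}\theta+n\theta\le3n^2\theta\le1/3 \]
of one such line. By Lemma~\ref{lem:line}, any two of them are within $18n^2\theta$ of each other. The same holds for the rows of $Q$ indexed by $U^a$, since multiplying a row vector by a stochastic matrix on the right does not increase its $\ell^1$ norm.

Now $\mu_s^a$ has mass at least $1/2$ on $U^a$, while $\mu_s^aQ=\mu_t^a$ has mass at most $n\theta$ outside $U^a$. So some row of $Q$ indexed by $U^a$ has mass at most $2n\theta$ outside $U^a$. It follows that every such row has mass at most $2n\theta+18n^2\theta\le20n^2\theta$ there. This is true for two indices $a$, so Lemma~\ref{lem:traps} yields
\[ g(Q)\le40(n-1)n^2\theta<\gamma, \]
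which contradicts $Q\in\cA$.
\end{proof}

\textit{Proof of Theorem~\ref{thm:mix}:}
Let $\cB$, $r$ and $k$ be as in Lemma~\ref{lem:halve}. Every $A\in\cB^{mL}$ satisfies $d_k(A)\le e^{-L\theta^4}\le(\theta/2)^n$. By~\eqref{eq:sing}, $\sigma_k(A)^k\le\theta^n\le\theta^k$. So the bound $\sigma_{r+1}\le\theta$ on $\cB$ implies the bound $\sigma_{\lceil r/2\rceil+1}\le\theta$ on $\cB^{mL}$, which is again a subset of $\cA$.

Start from $\cB=\cA$ and $r=n$, where the hypothesis holds because $\sigma_{n+1}=0$. After $h$ steps the value of $r$ is $\lceil n/2^h\rceil=1$, so $\sigma_2(A)\le\theta$ for all $A\in\cA^{N(\gamma)}$. The rows of such an $A$ lie within $\ell^1$ distance $n\theta$ of a line through the origin. Lemma~\ref{lem:line} gives $\coe(A)\le3n\theta\le1/2$.
\done

\subsection{The order of the exponent}

The logarithm in Theorem~\ref{thm:main} is unavoidable, even for finite sets.

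\begin{proposition}\label{prop:lower}
    Fix $n\ge2$. If statement 2) of Theorem~\ref{thm:main} holds with some constants $c,p>0$ for all finite sets $\cC\subset\stoc$, then $p\ge\frac14\log_2n$.
\end{proposition}

\begin{proof}
Let $q=\lceil\log_4n\rceil$, and let $\cV$ be the set of vectors $a=(a_1,\dots,a_q)$ of nonnegative integers with sum less than $q$. It has $\binom{2q-1}{q}\le4^{q-1}<n$ elements, so it can be identified with a proper subset of $\mathbf n$. Choose a state outside $\cV$ and call it the sink. Fix an integer $\ell\ge2$ and put $\varepsilon=1/(2q\ell^2)$.

Define $\cC=\{A_1,\dots,A_{q+1}\}$ by the following Markov transitions. Every $A_j$ sends all states outside $\cV$ to the sink. For $j\le q$, the matrix $A_j$ acts on $a\in\cV$ by resetting the counters $a_1,\dots,a_{j-1}$ to zero and then, with probability $\varepsilon$, adding one to $a_j$. If the sum of the counters reaches $q$, the chain moves to the sink instead. The matrix $A_{q+1}$ sends each $a\in\cV$ to the zero vector or to the sink, with probability $1/2$ each. For a nonempty product $A$ of these matrices, $\rho_2(A)$ is the spectral radius of the $\cV\times\cV$ block of $A$.

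Let $j$ be the largest index occurring in such a product. If $j=q+1$, this block has row sums at most $1/2$. If $j\le q$, the counter $a_j$ is never reset, and the probability of ending in $\cV$ with $a_j$ unchanged is at most $1-\varepsilon$. Grouping states by the value of $a_j$ therefore gives a block triangular form whose diagonal blocks have row sums at most $1-\varepsilon$. In both cases $g(A)\ge\varepsilon$. By continuity, $\gamma_\cC\ge\varepsilon$ on $\cC$.

Next let $P_0$ be the empty product and
\[ P_j=(P_{j-1}A_j)^{\ell-1}P_{j-1},\quad j=1,\dots,q. \]
The product $P_q$ has $\ell^q-1$ factors, and $A_j$ occurs fewer than $\ell$ times in any run of consecutive factors with indices at most $j$. Start the counters at zero and apply the factors from left to right, ignoring the sink for the moment. At any given time, the sum of the counters is the number of successes in a fixed set of at most $q\ell$ independent trials of probability $\varepsilon$. It is thus at least $q$ with probability at most $(q\ell\varepsilon)^q=(2\ell)^{-q}$. Summing over time shows that the true chain reaches the sink with probability at most $2^{-q}\le1/2$.

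The diagonal entry of $P_qA_{q+1}$ at the zero vector is therefore at least $1/4$, and so $\rho_2(P_qA_{q+1})\ge1/4$. This product has $\ell^q$ factors. By~\eqref{eq:rho}, every submultiplicative consensus seminorm satisfies
\[ \max_j|A_j|\ge4^{-1/\ell^q}\ge1-\ell^{-q}\ln4. \]
Statement 2) now requires $c(2q\ell^2)^{-p}\le\ell^{-q}\ln4$. Letting $\ell\to\infty$ gives $p\ge q/2\ge\frac14\log_2n$.
\end{proof}

\subsection{Finite families of seminorms}

Because the criterion needs no density, it can be applied to very thin sets. One line segment is enough to strengthen~\cite[Thm.~1]{OM}.

\begin{corollary}\label{cor:finite}
    Let $n>2$. For any finite family of submultiplicative consensus seminorms, there is a matrix in $\mathcal R$ which is a contraction in none of them.
\end{corollary}

\begin{proof}
For $0\le\delta\le1/4$, let $S(\delta)\in\stoc$ have leading block
\[ \begin{bmatrix}1&0&0\\ \delta&\frac12-\delta&\frac12\\ 0&\delta&1-\delta\end{bmatrix}, \]
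and let its $i$th row be $\frac12(e_1+e_i)'$ for $i>3$. Then $S(\delta)\in\mathcal R$ for $\delta>0$. The first three rows of $Y=\lim_{t\to\infty}S(0)^t$ are $e_1',e_3',e_3'$. So rows 1 and 3 of $S(\delta)Y$ are $e_1'$ and $e_3'$, and $S(\delta)Y$ is not convergent.

If $\delta_i\downarrow0$ and $\cC=\{S(\delta_i):i\ge1\}$, then $Y\in\gen\cC$. By Theorem~\ref{thm:main}, $\cC$ is not jointly contractive. Hence each seminorm in the family is at least one at $S(\delta)$ for all sufficiently small $\delta>0$, and one $\delta$ serves for the whole family.
\end{proof}

\section{Testing the criterion}

This section shows that the criterion is easy to test for sets given by graphs with self-arcs, and that it cannot be tested in general.

\subsection{Sets specified by graphs}

In the graph of $S\in\stoc$, there is an arc from $j$ to $i$ when $S_{ij}>0$, and $j$ is then a \emph{neighbor} of $i$. Let $\cG$ be a nonempty family of directed graphs on $\mathbf n$, each having self-arcs at all vertices. Let $\cC(\cG)$ be the set of all stochastic matrices whose graphs belong to $\cG$, and let $\mathbb H$ be the union of the graphs in $\cG$. Say that a vertex $i$ is \emph{enclosed} in $\mathbb G\in\cG$ if all of its neighbors in $\mathbb G$ belong to the strongly connected component of $\mathbb H$ which contains $i$.

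\begin{theorem}\label{thm:graphs}
    For such a family $\cG$, the set $\cC(\cG)$ is jointly contractive if and only if, for each $\mathbb G\in\cG$, any two vertices enclosed in $\mathbb G$ have a common neighbor in $\mathbb G$. In that case there is an induced seminorm with
    \[ |S|\le1-\alpha(S)/\kappa,\quad S\in\cC(\cG), \]
    where $\alpha(S)$ is the least positive entry of $S$ and $\kappa$ is the number of strongly connected components of $\mathbb H$.
\end{theorem}

The condition can be checked in time polynomial in $n$ and the number of graphs. When $\mathbb H$ is strongly connected, it says that all members of $\cC(\cG)$ are scrambling. So for $n\ge4$, the matrices on a single undirected path, or on a single directed ring, already fail to be jointly contractive, although these sets are nowhere dense. By contrast, the matrices on a directed path are jointly contractive for every $n$. Self-arcs are understood in all three examples.

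For $i\ne j$, let $E_{ij}$ be the identity matrix with its $i$th row replaced by $e_j'$. The proof uses the following fact, which is known in the theory of flow semigroups (see~\cite{HNP}) and is verified in the appendix.

\begin{lemma}\label{lem:reverse}
    Let $j\ne i$ be a neighbor of $i$ in $\mathbb H$ which lies in the same strongly connected component as $i$. Then $E_{ji}\in\gen{\cC(\cG)}$.
\end{lemma}

\textit{Proof of Theorem~\ref{thm:graphs}:}
Suppose $u$ and $w$ are enclosed in $\mathbb G$ and that their neighbor sets $\mathcal N_u\ni u$ and $\mathcal N_w\ni w$ in $\mathbb G$ are disjoint. By Lemma~\ref{lem:reverse},
\[ Y=\prod_{j\in\mathcal N_u\setminus\{u\}}E_{ju}\prod_{j\in\mathcal N_w\setminus\{w\}}E_{jw} \]
belongs to $\gen{\cC(\cG)}$. Its rows indexed by $\mathcal N_u$ equal $e_u'$, and those indexed by $\mathcal N_w$ equal $e_w'$. If $S$ has graph $\mathbb G$, then rows $u$ and $w$ of $SY$ are $e_u'$ and $e_w'$. So $SY$ is not convergent, and necessity follows from Theorem~\ref{thm:main}.

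Now assume the condition. Order the components $K_1,\dots,K_\kappa$ of $\mathbb H$ so that all neighbors of vertices in $K_r$ lie in $V_r=K_1\cup\dots\cup K_r$. Put $o_0=0$ and
\[ o_r(x)=\max_{i\in V_r}x_i-\min_{i\in V_r}x_i,\qquad v=o_1+\dots+o_\kappa. \]
The kernel of $v$ is the span of $\one$, because $o_\kappa=\osc$. Let $S$ have graph $\mathbb G\in\cG$ and write $\alpha=\alpha(S)$. We claim that
\begin{equation}\label{eq:levels}
    o_r(Sx)\le(1-\alpha)o_r(x)+\alpha\,o_{r-1}(x),\quad 1\le r\le\kappa.
\end{equation}
All vertices of $K_1$ are enclosed. So the $K_1\times K_1$ block of $S$ is stochastic with coefficient of ergodicity at most $1-\alpha$, which is the case $r=1$.

If $r\ge2$, no vertex of $K_r$ is enclosed in $\mathbb G$, since it would then share no neighbor with a vertex of $K_1$. Hence every row of $S$ indexed by $V_r$ is supported in $V_r$ and has mass at least $\alpha$ on $V_{r-1}$. It follows that
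\[ \max_{i\in V_r}(Sx)_i\le(1-\alpha)\max_{i\in V_r}x_i+\alpha\max_{i\in V_{r-1}}x_i. \]
Adding the same inequality for $-x$ proves~\eqref{eq:levels}. Summing~\eqref{eq:levels} over $r$ gives
\[ v(Sx)\le v(x)-\alpha\,o_\kappa(x)\le(1-\alpha/\kappa)v(x), \]
so the seminorm induced by $v$ has the required property.
\done

\subsection{Unions of segments}

In the \emph{value 1 problem}, one is given rational stochastic matrices $M_1,\dots,M_r$ of some order $d$ and a set $F\subset\{1,\dots,d\}$. One asks whether $\nu=1$, where $\nu$ is the supremum of $e_1'M\one_F$ over all finite products $M$ of the $M_i$, including $I$. Gimbert and Oualhadj~\cite{GO} proved that this is undecidable.

\begin{proposition}\label{prop:undec}
    No algorithm decides, given $n$ and a convergent set $\cC\subset\stoc$ presented as a finite union of rational points and half-open segments with rational endpoints, whether $\cC$ is jointly contractive.
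\end{proposition}

\begin{proof}
Take an instance of the value 1 problem. We may assume $1\notin F$, since otherwise $\nu=1$. For a substochastic $d\times d$ matrix $Z$, write
\[ [Z]=\begin{bmatrix}Z&\one-Z\one\\0&1\end{bmatrix}. \]
Then $[Z_1][Z_2]=[Z_1Z_2]$, and $\rho_2([Z])$ is the spectral radius of $Z$. Let $\cC$ consist of $S=[\one_Fe_1']$ and the matrices $[\beta M_i]$ with $0\le\beta<1$. This set is convergent, because $S^2=[0]$ and $\beta$ is bounded away from one on compact subsets. Clearly $\gamma_\cC([\beta M_i])\ge1-\beta>0$.

If $Y=[Z]$ is a finite product from $\cC$, then $\rho_2(SY)=e_1'Z\one_F$. Splitting $Z$ at the occurrences of $\one_Fe_1'$ writes this number as a product of one or more numbers in $[0,\nu]$, so it is at most $\nu$. On the other hand, $\gen\cC$ contains $[M]$ for every product $M$ of the $M_i$. Hence $\gamma_\cC(S)=1-\nu$. By Theorem~\ref{thm:main}, $\cC$ is jointly contractive if and only if $\nu<1$.
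\end{proof}

\section{Products of a fixed length}

Given a submultiplicative consensus seminorm and a compact convergent set $\cC$, there is a $k$ for which all members of $\cC^k$ are contractions~\cite[Cor.~2]{OM}. Ofir and Morse ask whether, for every such seminorm, $k$ can be taken independent of $\cC$. The seminorms for which it can are easy to describe.

\begin{proposition}\label{prop:length}
    For a submultiplicative consensus seminorm, the following are equivalent.
    \begin{enumerate}
        \item There is a $k\ge1$ such that $|A|<1$ for every compact convergent $\cC\subset\stoc$ and every $A\in\cC^k$.
        \item $|S|\le1$ for all $S\in\stoc$.
    \end{enumerate}
    When they hold, $k$ can be chosen to depend only on $n$.
\end{proposition}

\begin{proof}
Assume 1). For $S\in\stoc$ and $0<\delta<1$, put $S_\delta=(1-\delta)S+\frac\delta n\one\one'$. The set $\{S_\delta,I_\delta\}$ consists of positive matrices, so it is convergent. Thus $|S_\delta I_\delta^{k-1}|<1$, and letting $\delta\to0$ gives 2).

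Assume 2). By Wolfowitz~\cite{Wolfowitz}, there is a $k_0$, depending only on $n$, such that any product of $k_0$ members of a convergent set is scrambling. A product of $n-1$ scrambling matrices has a positive column. To see this, place a token on each state and move the tokens along positive entries of the successive factors, merging two occupied states at each step until only one is left. So for $k=(n-1)k_0$, each $A\in\cC^k$ can be written as $(1-\delta)S+\delta\one e_j'$ with $S\in\stoc$ and $0<\delta<1$. Then $|A|\le1-\delta$.
\end{proof}

The answer to the question is therefore negative, and for $n>2$ it is negative even among induced seminorms. For example, let $v(x)=\sum_{i<n}|x_{i+1}-x_i|$. Then $v(e_1)=1$ and $v(e_2)=2$, so the permutation matrix exchanging states 1 and 2 violates 2).

\section{CONCLUSIONS}

Whether a set of stochastic matrices has a common contracting seminorm is determined by the spectral gaps of the products $SY$, with $S$ in the set and $Y$ in the closed monoid it generates. The same gaps determine, up to a constant and a power of order $\log n$, how far below one a single seminorm can be at all members of the set. For sets specified by graphs with self-arcs at all vertices, both the test and the seminorm are explicit.

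Some quantitative questions remain. The best exponent has only been located between $\frac14\log_2n$ and $4\lceil\log_2n\rceil+1$, and the constant $c$ given by the proof is too small for numerical use. It would also be of interest to find the complexity of the test for families of graphs in which self-arcs may be missing.

\section*{APPENDIX}

\subsection{Proof of Lemma~\ref{lem:traps}}

Assume $g(S)>0$, as otherwise there is nothing to prove. We first show that
\begin{equation}\label{eq:seneta}
    g(S)\osc(x)\le(n-1)\osc(x-Sx),\quad x\in\R^n.
\end{equation}
This is a form of Seneta's bound~\cite{Seneta} on the group inverse of $I-S$. A proof is included so that no irreducibility has to be assumed.

For $0<z<1$, the matrix $R=(I-zS)^{-1}$ is nonnegative with row sums $1/(1-z)$. Its $k$th column $y$ satisfies $y=e_k+zSy$, so $y_i\le z\max_jy_j<\max_jy_j$ for $i\ne k$. Thus $R_{ik}\le R_{kk}$ for all $i$. For any two rows,
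\begin{align*}
    \tfrac12\sum_k|R_{ik}-R_{jk}|&=\sum_k\max\{R_{ik}-R_{jk},0\}\\
    &\le\sum_k(R_{kk}-R_{jk})=\tr R-\frac1{1-z}.
\end{align*}
The last expression is the sum of $1/(1-z\lambda)$ over the $n-1$ eigenvalues $\lambda$ of $\bar S$, and $|1-z\lambda|\ge g(S)$ for each of them. Hence $\coe(R)\le(n-1)/g(S)$. Since $\osc(x)\le\coe(R)\osc(x-zSx)$, letting $z\to1$ proves~\eqref{eq:seneta}.

Let $\tilde S$ be obtained from $S$ by replacing the rows indexed by $U\cup W$ with the corresponding rows of $I$. The vectors $\tilde S^t\one_U$ increase to a limit $x\in[0,1]^n$ with $\tilde Sx=x$. This limit equals one on $U$ and zero on $W$. The entries of $x-Sx$ lie in $[0,\eta]$ on $U$, lie in $[-\eta,0]$ on $W$, and vanish elsewhere. So $\osc(x)=1$ and $\osc(x-Sx)\le2\eta$, and~\eqref{eq:seneta} gives the result.
\done

\subsection{Proof of Lemma~\ref{lem:line}}

Write one of the probability vectors as $\mu=w+e$, with $w$ on the line and $\|e\|_1\le\eta$. Let $\tau$ be the sum of the entries of $e$, so that $|\tau|\le\eta$. Then $u=w/(1-\tau)$ is the unique point of the line whose entries sum to one, and
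\[ \|u-\mu\|_1=\frac{\|\tau\mu-e\|_1}{1-\tau}\le\frac{2\eta}{1-\eta}\le3\eta. \]
The other vector is within $3\eta$ of the same point $u$.
\done

\subsection{Proof of Lemma~\ref{lem:reverse}}

Suppose $b\ne a$ is a neighbor of $a$ in some $\mathbb G\in\cG$, and let $S$ have graph $\mathbb G$. Since $\mathbb G$ has all self-arcs, $(1-\delta)E_{ab}+\delta S$ has graph $\mathbb G$ for $0<\delta<1$. Hence $E_{ab}\in\gen{\cC(\cG)}$.

By hypothesis there are distinct vertices $c_1=j,c_2,\dots,c_l=i$ such that $c_{t+1}$ is a neighbor of $c_t$ in $\mathbb H$ for $t=1,\dots,l$, where $c_{l+1}=c_1$. Therefore
\[ \Phi=E_{c_lc_1}E_{c_{l-1}c_l}\cdots E_{c_1c_2}\in\gen{\cC(\cG)}. \]
Regard $E_{ab}$ as the map which sends $a$ to $b$ and fixes all other vertices, with products acting from left to right. Then $\Phi$ sends $c_t$ to $c_{t+1}$ for $t<l$, sends $c_l$ to $c_2$, and fixes all other vertices. So it permutes $c_2,\dots,c_l$ cyclically, and it takes the same value at $c_1$ as at $c_l$. It follows that $\Phi^{l-1}$ sends $c_1$ to $c_l$ and fixes everything else. That is, $\Phi^{l-1}=E_{ji}$.
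\done

\end{document}
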